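# A Doubling Law of Climate Cooperation: Tipping Events and Grand Coalition Stability in Interior Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many tipping events are needed to stabilize the grand climate coalition without membership rewards or sanctions. We use the dynamic game of Cai, Cui, Duan, and Zhu, with damages proportional across regions and differentiable Markov equilibria in which every region abates but keeps emitting. With $n>4$ identical regions, stability requires more than $\log_2(n-2\sqrt n)-2$ events, whatever the damage functions and hazard rates. A version of this bound covers heterogeneous regions and arbitrary transfers. Conversely, we construct $\lceil\log_2 n\rceil-1$ interacting events that make the grand coalition strictly stable at the initial state, although tipping is never averted. Under a monotonicity condition after the last event, the largest grand coalition of identical regions that $K$ events can sustain is asymptotic to $2^{K+1}$, and twelve identical regions need exactly three events.

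---

A universal climate agreement lasts only if no party gains by leaving it. A region that leaves saves most of its abatement cost, and its only penalty is that the remaining members relax their own effort. When regions are numerous, this penalty is small. The prospect of climate tipping could enlarge it, and the climate system contains several tipping elements. We ask how much cooperation a given number of them can support.

The benchmark without tipping is pessimistic. Under the stability concept of d'Aspremont et al. (1983), standard models sustain little cooperation (Carraro and Siniscalco, 1993; Barrett, 1994; Rubio and Casino, 2005). Larger coalitions have been obtained from other abatement cost functions (Karp and Simon, 2013), endogenous contract length (Battaglini and Harstad, 2016), and strong asymmetry (Finus and McGinty, 2019). We keep quadratic abatement costs and vary the climate system.

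Thresholds are known to matter. Barrett (2013) shows that treaties can coordinate countries on avoiding a known catastrophic threshold, and that they typically achieve little when avoidance is not attractive enough. His 2011 draft also considers multiple thresholds. Emmerling et al. (2021) and Wagener and de Zeeuw (2021) study stable coalitions that prevent tipping. Nkuiya, Marrouch, and Bahel (2015) and Miller and Nkuiya (2016) find that an endogenous risk of regime shift can raise participation. Walker, Weikard, and Richter (2015) obtain stable grand coalitions of any size in a fishery, but not once transition payoffs are counted. Interacting tipping elements have been studied from a planner's standpoint (Cai, Lenton, and Lontzek, 2016; Lemoine and Traeger, 2016). To our knowledge, no earlier work bounds coalition size by the number of tipping events.

Our starting point is Cai, Cui, Duan, and Zhu (2025), henceforth CCDZ. In their twelve-region simulations, tipping shrinks the stable coalition, and a second tipping event leaves this pattern intact. The grand coalition survives only with a membership benefit, called connection, or with sanctions. They note that their framework accommodates further events. We determine how far the instability of the grand coalition extends in that direction. We assume that damages are proportional across regions, and we study *interior* equilibria, in which value functions are differentiable and every region abates part, but not all, of its emissions. There are three findings.

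*A lower bound on the number of events.* If at most $K$ events remain, the grand coalition of $n$ identical regions is unstable whenever $n-2\sqrt n\ge 2^{K+2}$. Damage functions and hazard rates are arbitrary. For heterogeneous regions the bound holds under every transfer rule, with an effective number of regions in place of $n$.

*A matching construction.* For $3\le n\le 2^{K+1}$, we construct $K$ interacting events that make the grand coalition of identical regions strictly stable at the initial state. Damages are linear and hazard rates take the form used by CCDZ. Warming never stops, so the mechanism differs from coordination on avoiding a threshold.

*Doubling.* Suppose that, after the last event, the abatement cost gap between members and a leaver does not shrink with temperature. Then $2^{K+2}$ improves to $2^{K+1}$, and the construction is asymptotically optimal. Under this condition, twelve identical regions can be held together by three events but not by two.

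Section I sets out the game and the theorems. Section II illustrates the construction and discusses the assumptions, and Section III closes. Proofs are in the appendices.

## I. Model

### A. Principal Assumptions

Time is continuous, and $n$ regions discount at rate $r>0$. Connection and sanction rates are zero.

**Emissions and Benefits.** Region $i$ emits $q_i\in[0,\alpha_i/\beta_i]$ and earns $\alpha_iq_i-\beta_iq_i^2/2$, with $\alpha_i,\beta_i>0$. Abatement $x_i=\alpha_i/\beta_i-q_i$ therefore costs $\beta_ix_i^2/2$.

**Temperature.** Temperature starts at $T_0$ and obeys $\dot T=\lambda\sum_iq_i$. We choose units of emissions, money, and temperature so that
$$\sum_i\alpha_i/\beta_i=1,\qquad \sum_i1/\beta_i=1,\qquad\lambda=1.$$
Then $g_i=1/\beta_i$ is region $i$'s share of cost-efficient abatement.

**Tipping Events.** There are finitely many climate states. A tipping event moves state $J$ to a successor $J'$ at a continuous hazard rate $H_{JJ'}(T)\ge0$. Write $H_J=\sum_{J'}H_{JJ'}$. Events are irreversible. The *depth* of a state is the largest number of events that can still occur from it, and states of depth zero are *final*. With $K$ tipping elements that each tip at most once, every state has depth at most $K$, however the elements interact.

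**Climate Damages.** Region $i$ suffers $\gamma_iD_J(T)$, where $\gamma_i>0$, $\sum_i\gamma_i=1$, and $D_J$ is any continuous function.

**Effective Number of Regions.** We define
$$N=\frac{2}{\max_i(\gamma_i+g_i)}.$$
For identical regions, $N=n$.

### B. Decisions with Many Tippings

As in CCDZ, a coalition acts as one player, strategies are Markov, and value functions are computed for fixed membership. Fix a region $i$ that considers leaving. Three players matter: the grand coalition ($k=0$), the coalition of the other regions ($k=1$), and the leaver ($k=2$). Player 0 acts alone, while players 1 and 2 play against each other. Put
$$\theta_0=1,\qquad\theta_1=(1-\gamma_i)(1-g_i),\qquad\theta_2=\gamma_ig_i .$$

Let $U_k^J(T)$ be player $k$'s expected discounted abatement cost and damage, divided by its damage share. We call this its *loss*, and $p_k=dU_k^J/dT$ its *price*. Abating $x$ efficiently adds $x^2/(2\theta_k)$ to the flow loss, so the first-order condition is $x=\theta_kp_k$. Global emissions are $1-p_0$ under the grand coalition and $Q=1-\theta_1p_1-\theta_2p_2$ after the exit.

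The Hamilton–Jacobi–Bellman equations are
$$(r+H_J)U_k^J=D_J+\sum_{J'}H_{JJ'}U_k^{J'}+s_k,\tag{1}$$
where
$$s_0=p_0-\tfrac12p_0^2,\qquad s_k=\tfrac12\theta_kp_k^2+p_kQ\quad(k=1,2).\tag{2}$$
We call $s_k$ the player's *stake*. It is the abatement cost plus the shadow cost of current warming.

An **interior equilibrium** is a $C^1$ solution of (1) on $[T_0,\infty)$, for every state and every leaver, at which each region's emissions lie strictly between $0$ and $\alpha_i/\beta_i$. Its prices are positive and bounded, and $0<s_k\le p_k$. Losses grow at most linearly, so the usual verification argument shows that such a solution with locally Lipschitz prices is a Markov perfect equilibrium. The solutions we construct have this property.

Because (1) is solved across thresholds, regions anticipate a hazard before it becomes positive. CCDZ instead use a linear-quadratic solution below the threshold.

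### C. Payment Transfer and Coalition Stability

CCDZ measure the stability of the grand coalition $\bar{\mathcal S}$ by its value minus the sum of the outside options. In our notation this gap is
$$\Psi^J(T)=V^J(T;\bar{\mathcal S})-\sum_iW_i^J(T;\bar{\mathcal S}\setminus\{i\})=\sum_i\gamma_i\big(U^J_{2,i}(T)-U_0^J(T)\big),$$
where $U_{2,i}$ is the loss of leaver $i$. If $\Psi^J(T)<0$, no transfer rule makes the grand coalition stable. With identical regions and no transfers, a region strictly prefers to stay exactly when $U_2>U_0$.

Call $\delta=U_1-U_2$ the *free-riding advantage* and $U_1-U_0$ the *exit penalty*. Then $U_2>U_0$ means that the penalty exceeds the advantage.

**Lemma 1.** *If $N>4$, then $\delta^J(T)>0$ at every state and temperature of an interior equilibrium.*

*Proof.* See Appendix A.2.

Let $\Gamma=(\theta_1p_1^2-\theta_2p_2^2)/2$ be the flow abatement cost of the remaining members minus that of the leaver, each per unit of damage share. An equilibrium has a **widening gap** if $\Gamma$ is nondecreasing in $T$ in every final state, for every leaver. This is a cost counterpart of the widening emission gap in Theorem 1 of CCDZ. It holds for the constant strategies that solve final states with linear damages.

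### D. Stability and the Number of Tipping Events

With identical regions, linear damages, constant strategies, and no tipping, the ratio of penalty to advantage is $(2n-3)/(n(n-2))$, or about $2/n$. Our main tool shows that each tipping event can do little more than double a bound on this ratio.

**Proposition 1.** *Consider an interior equilibrium with $N>4$, fix a leaver, and let $\kappa_0=2/(N-\sqrt N-2)$.*

1. *Let $\kappa\ge\kappa_0$ and $\omega=2\kappa+2N^{-3/2}\le1$. If $U_1-U_0\le\kappa\delta$ at all temperatures in every successor of $J$, then $U_1-U_0\le\omega\delta$ at all temperatures in $J$.*
2. *If the equilibrium has a widening gap and $\kappa_0\le1$, then $U_1-U_0\le\kappa_0\delta$ in every final state.*

*Proof.* See Appendix A.4.

Iterating the proposition gives the lower bound.

**Theorem 1.** *Consider heterogeneous regions with proportional damages, any interior equilibrium, and a state $J$ of depth at most $K$. Then $\Psi^J(T)<0$ for every $T\ge T_0$ if either*

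1. *$N-2\sqrt N\ge2^{K+2}$, or*
2. *$N-2\sqrt N\ge2^{K+1}$ and the equilibrium has a widening gap.*

*Proof.* See Appendix B.1.

The bound does not involve the size of damages, the steepness of hazard rates, or the discount rate. The next theorem shows that the doubling can actually occur.

**Theorem 2.** *Let $K\ge1$, $3\le n\le2^{K+1}$, and $r>0$, and let the regions be identical. There are an initial temperature and a climate system with $K$ interacting tipping elements that have the following properties.*

1. *Damages are $D_J(T)=(1+\ell_J)\eta T$ with $\eta>0$, and every event raises $\ell_J$. Every hazard rate has the form $\chi_{JJ'}\max(0,T-\underline T_{JJ'})$.*
2. *An interior equilibrium with a widening gap exists. In it, global emissions are bounded away from zero and a final state is reached almost surely.*
3. *In every interior equilibrium, each region strictly prefers to stay in the grand coalition at the initial state and temperature, without transfers.*

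*Proof.* See Appendix B.2.

By part 3, stability does not depend on selecting an unfavorable interior equilibrium after an exit. Together, the two theorems give the doubling law.

**Corollary 1.** *For $K\ge1$, let $n^*(K)$ be the largest number of identical regions whose grand coalition can be stable, at some temperature and some state of depth at most $K$, in an interior equilibrium with a widening gap. Then*
$$2^{K+1}\le n^*(K)<\Big(1+\sqrt{1+2^{K+1}}\Big)^2,$$
*so $n^*(K)/2^{K+1}\to1$. In this class of equilibria, the least depth at which twelve identical regions can form a stable grand coalition is three.*

*Proof.* See Appendix B.3.

Under quadratic damages, prices are unbounded, so emissions cannot be interior at arbitrarily high temperatures. The lower bound then survives up to an error that decays with the distance to those temperatures.

**Theorem 3.** *Let damages be proportional and $N-2\sqrt N\ge2^{K+2}$. Suppose only that the losses are $C^1$ solutions of (1) with interior emissions on a finite interval $[T_0,\overline T]$. Let $M$ be the largest value of $|U_k^J(\overline T)-U_l^J(\overline T)|$ over players, states, and leavers. Then in every state of depth at most $K$,*
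$$\Psi^J(T)\le3Me^{-r(\overline T-T)/2}\qquad(T_0\le T\le\overline T).$$

*Proof.* See Appendix B.4.

## II. Results

### A. Parametrization

The climate system in Theorem 2 has $K-1$ preliminary events, which occur in sequence, and one terminal event, after which nothing else tips. The terminal event has a steep hazard rate whose threshold lies just above $T_0$. Each preliminary event raises damages but also pushes this threshold back. Stabilizing interactions between tipping elements are discussed in the climate literature (Sinet, 2026), although our parameters are chosen to be extremal and are not calibrated.

The grand coalition slows warming almost to a halt, which improves the chance that the threshold recedes before it is reached. The coalition left after an exit would use the extra room less well, so it values that chance less. We set damages so that it finds waiting barely worthwhile and hardly abates. A single exit therefore causes a large rise in emissions.

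### B. Twelve Regions

Table 1 reports the construction for $n=12$, in the limit of the small parameters in Appendix B.2. The grand coalition is strictly stable when the last column exceeds one. With linear damages and no tipping, that ratio is $0.175$.

**Table 1. Abatement at $T_0$, as a share of unabated emissions**

| Events remaining | Grand coalition | Members after an exit | Leaver | Penalty / advantage |
|---|---|---|---|---|
| 1 | 100% | 67% | 11% | 0.46 |
| 2 | 100% | 0% | 9% | 0.92 |
| 3 | 100% | 0% | 5% | 1.84 |

*Note:* The values 0% and 100% are approached but not attained.

The factor of two has a simple origin. Over a short temperature interval, the leaver's advantage accrues for a time inversely proportional to the post-exit speed of warming $Q$. The penalty compares two optimized paths, and the speed that governs it is approximately the average of $Q$ and $1-p_0$. While the grand coalition keeps emitting, that average exceeds $Q/2$.

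### C. Sensitivity to the Assumptions

*Damages.* The calibrated damages of CCDZ are not exactly proportional across regions, so our theorems do not apply literally to their calibration. For proportional quadratic damages, Theorem 3 applies and Theorem 1 does not.

*Interior emissions.* Agreements that halt warming at a threshold, as in Barrett (2013), fall outside Theorem 1.

*Tipping structure.* Theorems 1 and 3 cover the purely sequential events of CCDZ. Theorem 2 uses competing events, and we do not know whether a purely sequential chain with increasing hazard rates can match it.

*Timing.* Theorem 2 gives stability at the initial state. It does not assert that members would still stay if they could reconsider after an event.

## III. Conclusions

In interior equilibria with proportional damages, the number of remaining tipping events limits the size of a stable grand coalition. For $n$ identical regions, the least number that can suffice is $\log_2n+O(1)$. With one or two events and many small regions, no choice of damages, hazard rates, or transfers removes the need for an instrument such as connection or sanctions. This supports the conclusion of CCDZ well beyond their functional forms. The conclusion does not extend to arbitrarily many events, since three suitably interacting events already hold twelve identical regions together. The corresponding question for partial coalitions remains open.

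## Appendix A: Analytical Characterization

Primes on functions denote derivatives in $T$, and $x^+=\max(x,0)$. We omit the index of the current state.

### A.1. A Comparison Lemma

We use the following elementary comparison argument throughout.

**Lemma A1.** *Let $f$ be $C^1$ and satisfy $rf\le(f')^+$ wherever $f>0$. Suppose either that its domain is $[a,\infty)$ and $f'$ is bounded, or that its domain is $[a,\overline T]$ and $f(\overline T)\le0$. Then $f\le0$.*

*Proof.* Wherever $f>0$ we have $f'\ge rf$. If $f$ is positive at one point, it therefore stays positive and grows exponentially to the right of that point. This contradicts either hypothesis. ∎

### A.2. Proof of Lemma 1

Since $N>4$, we have $\theta_1-\theta_2=1-\gamma_i-g_i>0$. Subtracting the equations (1) for players 1 and 2 gives
$$(r+H)\delta=\sum_{J'}H_{JJ'}\delta^{J'}+s_1-s_2.\tag{A1}$$
By (2),
$$s_1-s_2=\Gamma+Q\delta'=\tfrac12(\theta_1-\theta_2)p_1^2+v\delta',\tag{A2}$$
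where $v=Q+\theta_2(p_1+p_2)/2\in(0,1)$.

We induct on depth. If $\delta^{J'}\ge0$ in all successors, then $f=-\delta$ satisfies $(r+H)f\le vf'\le(f')^+$. Lemma A1 gives $\delta\ge0$. At a zero of $\delta$ we would have $\delta'\ge0$, so the right side of (A1) would be positive while the left side vanishes. Hence $\delta>0$. ∎

### A.3. An Inequality between Stakes

Let $\Delta=1-\theta_1$, so that $\Delta\le2/N$. For $p_1,p_2\ge0$, define $s_1,s_2$ by (2) and put
$$d=p_2-p_1,\qquad z=p_1+\omega d,\qquad L_\kappa=(1-\kappa)s_1+\kappa s_2,\qquad F(z)=z-\tfrac12z^2.$$
Expanding both sides verifies the identity
$$2\,[F(z)-L_\kappa]=2(\omega-\kappa)\,d\,(1-z)+G_{\kappa,\omega},\tag{A3}$$
where
$$G_{\kappa,\omega}=[\kappa-\Delta(1+\kappa)]p_1^2-2\Delta\kappa p_1d+\omega(\omega-2\kappa)d^2+\theta_2\big[2(1-\kappa)p_1p_2+\kappa p_2^2\big].$$

Call $(\kappa,\omega)$ *admissible* if $\Delta/(1-\Delta)\le\kappa\le\omega\le1$ and $G_{\kappa,\omega}\ge0$ whenever $p_1,d\ge0$.

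Define $\hat F(z)=F(z)$ for $0\le z\le1$ and $\hat F(z)=z/2$ for $z>1$. This function is nondecreasing and 1-Lipschitz, and $F\le\hat F$.

**Lemma A2.** *Let $N>4$ and $p_1,p_2\ge0$.*

*(a) If $d\le0$ and $\Delta/(1-\Delta)\le\omega\le1$, then $L_\omega\le\hat F(z)$.*

*(b) If $(\kappa,\omega)$ is admissible, then $\min(L_\kappa,L_\omega)\le\hat F(z)$.*

*(c) If $\kappa\ge\kappa_0$ and $\omega=2\kappa+2N^{-3/2}\le1$, then $(\kappa,\omega)$ is admissible.*

*Proof.* (a) Set $\kappa=\omega$ in (A3) and drop the nonnegative term in $\theta_2$:
$$2[F(z)-L_\omega]\ge[\omega-\Delta(1+\omega)]p_1^2-2\Delta\omega p_1d-\omega^2d^2.$$
The right side is concave in $d\in[-p_1,0]$. It is nonnegative at $d=0$, and at $d=-p_1$ it equals $(1-\omega)(\omega-\Delta)p_1^2\ge0$.

(b) By (a), we may assume $d>0$. If $z\le1$, then (A3) gives $L_\kappa\le F(z)$. Now let $z>1$. Each $s_k$ equals $p_k$ minus a quadratic form with nonnegative coefficients, so $s_k(p)\le z\,s_k(p/z)$. The previous case applies to $p/z$ and gives $L_\kappa\le zF(1)=z/2$.

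(c) We have $\kappa\ge\kappa_0>2/(N-2)\ge\Delta/(1-\Delta)$. Moreover,
$$\kappa-\Delta(1+\kappa)\ge\kappa\Big(1-\frac2N-\frac{2}{N\kappa_0}\Big)=\frac{\kappa}{\sqrt N},\qquad\omega(\omega-2\kappa)\ge\frac{4\kappa}{N^{3/2}}.$$
For $p_1,d\ge0$ it follows that $G_{\kappa,\omega}\ge(\kappa/\sqrt N)\,(p_1-2d/\sqrt N)^2\ge0$. ∎

### A.4. Proof of Proposition 1

Write $f_\omega=U_1-U_0-\omega\delta$. Its derivative is $z-p_0$, which is bounded. Since $0<p_0<1$, we have $s_0=\hat F(p_0)$, and so
$$\hat F(z)-s_0\le(f_\omega')^+.\tag{A4}$$

*Part 1.* We prove the claim for every admissible pair, which suffices by Lemma A2(c). From (1),
$$(r+H)f_\omega=\sum_{J'}H_{JJ'}f_\kappa^{J'}-(\omega-\kappa)\sum_{J'}H_{JJ'}\delta^{J'}+L_\omega-s_0.\tag{A5}$$
The first sum is nonpositive by hypothesis. By Lemma 1 and (A1), the second sum is at least $(s_2-s_1)^+$. Since $L_\omega-(\omega-\kappa)(s_2-s_1)=L_\kappa$, Lemma A2(b) and (A4) give
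$$(r+H)f_\omega\le\min(L_\kappa,L_\omega)-s_0\le(f_\omega')^+.$$
Lemma A1 yields $f_\omega\le0$.

*Part 2.* We prove $f_\omega\le0$ for every $\omega\in[\Delta/(1-\Delta),1]$. In a final state, $r\delta=\Gamma+Q\delta'$. Fix $a\ge T_0$ and put $f=\Gamma(a)/r-\delta$ on $[a,\infty)$. The widening gap gives $rf\le\Gamma-r\delta=Qf'$, so $f\le0$ by Lemma A1. Thus $r\delta(a)\ge\Gamma(a)$, which means $\delta'(a)\ge0$.

Hence $d=-\delta'\le0$ everywhere. By Lemma A2(a) and (A4), $rf_\omega=L_\omega-s_0\le(f_\omega')^+$. Lemma A1 completes the proof. ∎

## Appendix B: Proofs of the Main Theorems

### B.1. Proof of Theorem 1

Either hypothesis implies $N>4$. Define $\kappa_{j+1}=2\kappa_j+2N^{-3/2}$, so that
$$\kappa_j=2^j(\kappa_0+2N^{-3/2})-2N^{-3/2}.$$
Because
$$\frac1{N-2\sqrt N}-\frac1{N-\sqrt N-2}=\frac1{\sqrt N\,(N-\sqrt N-2)}>N^{-3/2},$$
we have $\kappa_j<2^{j+1}/(N-2\sqrt N)$.

In case 1, $\kappa_{K+1}<1$. Final states have no successors, so Proposition 1(1) gives $U_1-U_0\le\kappa_1\delta$ there. By induction, $U_1-U_0\le\kappa_{j+1}\delta$ in all states of depth at most $j$, for $j\le K$.

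In case 2, $\kappa_K<1$. Starting the induction from Proposition 1(2) gives the same inequality with $\kappa_j$.

In both cases Lemma 1 implies $U_1-U_0<\delta$, that is, $U_2<U_0$. This holds for every leaver, so $\Psi<0$. ∎

### B.2. Proof of Theorem 2

Here $\theta_1=(1-1/n)^2$ and $\theta_2=1/n^2$. Emissions are interior exactly when $0<\theta_kp_k<\sqrt{\theta_k}$, and all prices are then below $n$. Vectors are indexed by $k=0,1,2$, and $\mathbf 1=(1,1,1)$.

**Step 1: Prices as functions of stakes.** For small $\nu>0$, define the boxes
$$B_1=\big[0,\tfrac{1-\nu}2\big]^3,\qquad B_j=\big[0,\tfrac{1-\nu}2\big]\times\big[0,\tfrac18\big]\times\big[0,\tfrac n4\big]\quad(j\ge2).$$
With nonnegative prices and positive global emissions, (2) is equivalent to
$$p_0=1-\sqrt{1-2s_0},\qquad\theta_kp_k=\sqrt{Q^2+2\theta_ks_k}-Q\quad(k=1,2),$$
where $Q>0$ solves
$$\Phi(Q):=\sqrt{Q^2+2\theta_1s_1}+\sqrt{Q^2+2\theta_2s_2}-Q=1.\tag{B1}$$
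The function $\Phi$ is convex, $\Phi(Q)\ge Q$, and $\Phi(0)<1$ on each box. So (B1) has exactly one positive root, and that root is simple. This defines a smooth map $p=\Pi(s)$ on each box, with $\Pi_k\ge s_k$, and with $\Pi_k=0$ exactly when $s_k=0$.

Every region has positive emissions at these prices. On $B_1$, and for $k\le1$ on $B_j$, this follows from $\theta_kp_k\le\sqrt{2\theta_ks_k}$. For $j\ge2$ the same bound gives $\theta_1p_1<1/2$. Hence, if $p_2>0$,
$$s_2\ge p_2(1-\theta_1p_1)/2>p_2/4,$$
and so $p_2<n$.

**Step 2: Target stakes.** Define recursively
$$\sigma^1=(\tfrac12-\nu)\mathbf 1,\qquad\sigma^j=\big(\tfrac12-\nu,\ \nu,\ \nu+(\tfrac12-2\nu)\mu_{j-1}\big)\quad(j\ge2),$$
where
$$p^j=\Pi(\sigma^j),\qquad\mu_j=\frac{p_2^j-p_1^j}{p_0^j-p_1^j}.$$
We claim that for small $\nu$, each $\sigma^j$ is interior to $B_j$, each $p_0^j>p_1^j$, and $\mu_K<1$. To see this, we compute the limits as $\nu\to0$.

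For $j=1$, choose $\xi\in(0,1/4)$ with
$$n=\frac{(1+\xi)(1+3\xi^2)}{8\xi^2}.$$
Such a $\xi$ exists because the right side diverges at $0$ and is below $3$ at $1/4$. Put $nQ=(1-\xi^2)/(2\xi)$. Then
$$\sqrt{(nQ)^2+1}-nQ=\xi,\qquad(nQ)^2+(n-1)^2=(n-\xi)^2.$$
So $Q$ solves (B1) at $s_1=s_2=1/2$. There $\Phi$ is strictly convex with $\Phi(0)=1$. The positive root is therefore simple, and it is the limit of the roots for $\nu>0$.

The limiting prices are $p_0=1$, $p_1=n/(n+nQ-\xi)<1$, and $p_2=n\xi$. Substitution gives
$$0<\mu_1=\frac n4\cdot\frac{(1-3\xi)(1+3\xi^2)}{1-3\xi^2}\le\frac n4(1-\xi)<\frac{n-1/2}4<\frac{n^2}{4n+1},\tag{B2}$$
where we used $n\xi>1/(8\xi)>1/2$.

For $j\ge2$, the limiting stakes are $(1/2,0,\mu_{j-1}/2)$ and the limiting prices are $(1,0,\mu_j)$. By (2),
$$1-\mu_j/n^2=\sqrt{1-\mu_{j-1}/n^2}.$$
Thus $0<\mu_j<\mu_{j-1}<n/4$. If $\mu_K\ge1$, then $2^{K-1}\ge n/4$ would give
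$$1-\frac{\mu_1}{n^2}\le\Big(1-\frac1{n^2}\Big)^{2^{K-1}}\le\frac1{1+2^{K-1}/n^2}\le\frac{4n}{4n+1},$$
contradicting (B2). The claim follows by continuity.

Fix such a $\nu$. Then $p_2^K<p_0^K$. For $j\ge2$ we also have
$$\sigma^j=a_j\mathbf 1+b_jp^{j-1},\qquad b_j=\frac{1/2-2\nu}{p_0^{j-1}-p_1^{j-1}}>0,\qquad a_j=\nu-b_jp_1^{j-1}.\tag{B3}$$
Set $a_1=1/2-\nu$ and $b_1=0$. Terms involving the index $j-1$ are absent when $j=1$.

**Step 3: The climate system.** Take $\varepsilon$ small and then $\chi$ large. Put
$$T_0=\varepsilon^{-K-1},\qquad T_j=T_0+\varepsilon^j,\qquad h_j=b_j\varepsilon^{1-j}\qquad(1\le j\le K).$$
In the original units, a large $T_0$ corresponds to a small $\lambda$. Let $\Lambda_j=K+1-j$, and define $e_j$ recursively by
$$re_j-\Lambda_j+h_j(e_j-e_{j-1})=a_j.\tag{B4}$$

In state $j\in\{1,\dots,K\}$, exactly $K-j$ preliminary events have occurred and the terminal event has not. The initial state is $K$. From state $j$:

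- a preliminary event leads to state $j-1$ at rate $h_jT/T_0$, if $j\ge2$;
- the terminal event leads to a final state $j^*$ at rate $\chi(T-T_j)^+$.

Damages are $D_j=\Lambda_jT/T_0$ and $D_{j^*}=re_jT/T_0$.

As $\varepsilon\to0$, (B4) gives $re_j\to re_1=\Lambda_1+a_1>\Lambda_j$. So every event raises damages. The preliminary hazard rates have the required form with threshold zero. This proves part 1.

**Step 4: Every interior equilibrium.** Constants in $O(\cdot)$ depend only on $n,K,r,\nu$. Constants denoted by $C$ may also depend on $\varepsilon$, but not on $\chi$ or on the equilibrium.

In state $j^*$ we have $rU_k=D_{j^*}+s_k$ with $0<s_k\le U_k'$. Hence $U_k>e_jT/T_0$, and Lemma A1 shows that $U_k-e_j(T+1/r)/T_0\le0$. Therefore
$$U^{j^*}=e_j\mathbf 1+O(\varepsilon^{K+1})\quad\text{on }[T_0,T_0+1].\tag{B5}$$

In state $j$, put $y^j=U^{j^*}-U^j$. Equation (1) becomes
$$s=\varphi-Ry^j,\tag{B6}$$
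where
$$R=r+\frac{h_jT}{T_0}+\chi(T-T_j)^+,\qquad\varphi=rU^{j^*}-D_j\mathbf 1+\frac{h_jT}{T_0}\big(U^{j^*}-U^{j-1}\big).$$
We show by induction on $j$ that
$$y^j(T)=(T_j-T)\,p^j+O(\varepsilon^{j+1})\quad\text{on }[T_0,T_j].\tag{B7}$$

By (B3)–(B5) and the induction hypothesis,
$$\varphi=a_j\mathbf 1+h_jy^{j-1}+O(\varepsilon^2)=\sigma^j+O(\varepsilon)\quad\text{on }[T_0,T_j+\varepsilon^j].\tag{B8}$$
Since all prices are below $n$, we also have, for every $T\ge T_0$,
$$|\varphi|\le C(1+T-T_0)^2,\qquad|\varphi'|\le C(1+T-T_0).\tag{B9}$$

At $T=T_j+\chi^{-1/2}$ we have $R\ge\chi^{1/2}$, so (B6) gives $|y^j|\le C\chi^{-1/2}$ there. Each component of $y^j$ is $n$-Lipschitz. Thus $|y^j(T_j)|\le\varepsilon^{j+1}$ for large $\chi$.

On $[T_0,T_j]$ it follows that $y^j=O(\varepsilon^j)$, while $R=O(\varepsilon^{1-j})$. By (B6) and (B8),
$$s=\sigma^j+O(\varepsilon)\quad\text{on }[T_0,T_j].\tag{B10}$$
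Step 1 then gives $(U^j)'=\Pi(s)=p^j+O(\varepsilon)$. Integrating and using (B5) proves (B7).

At the initial state, (B5) and (B7) yield
$$U_2^K(T_0)-U_0^K(T_0)=\varepsilon^K\big(p_0^K-p_2^K\big)+O(\varepsilon^{K+1})>0.$$
This proves part 3.

**Step 5: Existence.** We treat (1) as a system of ordinary differential equations with an invariant region, in the spirit of Bressan and Priuli (2006).

In state $j^*$, take the constant prices $p=c\mathbf 1$, where $c=e_j/T_0$, and set $U_k=cT+s_k(p)/r$. This solves (1). For small $\varepsilon$ it is interior, and $\Gamma$ is constant.

Suppose that states $1,\dots,j-1$ have been solved. Then $\varphi$ is a known $C^1$ function satisfying (B8) and (B9). We must solve
$$y'=c\mathbf 1-\Pi(s),\qquad s=\varphi-Ry,\tag{B11}$$
with $s$ interior to $B_j$. Let $\bar s$ be the upper corner of $B_j$. For small $\varepsilon$, $\bar s_k\ge2c$.

Let $\psi$ be any of the functions $\varphi_k$ and $\bar s_k-\varphi_k$. We claim that for large $\chi$,
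$$(\psi/R)'<c\quad\text{on }[T_j,\infty),\tag{B12}$$
with a right derivative at $T_j$. On this range $\chi\le R'\le2\chi$.

- On $[T_j,T_j+\varepsilon^j]$, (B8) gives $\psi\ge\psi_0$ for a constant $\psi_0>0$. Hence
$$(\psi/R)'\le\frac CR-\frac{\psi_0\chi}{R^2}\le\frac{C^2}{4\psi_0\chi}.$$
- On $[T_j+\varepsilon^j,\infty)$, (B9) and $R\ge\chi(T-T_j)$ give $|(\psi/R)'|\le C/\chi$.

This proves (B12). Along a solution of (B11) on $[T_j,\infty)$, it follows that
$$s_k=0\ \Longrightarrow\ \Big(\frac{s_k}R\Big)'=\Big(\frac{\varphi_k}R\Big)'-c<0,$$
$$s_k=\bar s_k\ \Longrightarrow\ \Big(\frac{\bar s_k-s_k}R\Big)'=\Big(\frac{\bar s_k-\varphi_k}R\Big)'+c-\Pi_k<2c-\bar s_k\le0.$$
A solution that starts inside $B_j$ and is continued toward lower temperatures therefore cannot reach the boundary of $B_j$ while $T\ge T_j$.

For each integer $m>T_j$, solve (B11) backward to $T_j$ from $s(m)=\sigma^j$. These solutions are uniformly Lipschitz and uniformly bounded at $T_j$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a solution on $[T_j,\infty)$ with $s\in B_j$. The limit never touches the boundary, since it would then leave the box immediately to the right.

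Continue this solution backward from $T_j$. The argument for (B10) applies as long as $s\in B_j$, and it keeps $s$ near the interior point $\sigma^j$. So the solution extends to $T_0$. Then $U^j=U^{j^*}-y$ is an interior $C^1$ solution of (1) with locally Lipschitz prices.

Stakes remain in compact boxes, so global emissions are bounded away from zero. Temperature therefore diverges, and the terminal event occurs almost surely. This proves part 2. ∎

### B.3. Proof of Corollary 1

The lower bound is Theorem 2. By Theorem 1(2), stability implies $n-2\sqrt n<2^{K+1}$, which is the upper bound.

For $n=12$, three events suffice by Theorem 2. To rule out two, note that $\Delta/(1-\Delta)=23/121<0.2$ and
$$144\,G_{\kappa,\omega}=(120\kappa-21)p_1^2-2(23\kappa-1)p_1d+\big[144\,\omega(\omega-2\kappa)+\kappa\big]d^2.$$
The pair $(0.2,0.47)$ is admissible because $3\times4.9376>3.6^2$. The pair $(0.47,0.96)$ is admissible because $35.4\times3.2348>9.81^2$.

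Appendix A.4 now bounds $(U_1-U_0)/\delta$ by $0.2$, $0.47$, and $0.96$ in states of depth at most $0$, $1$, and $2$, respectively. Hence $U_2<U_0$ in all these states. ∎

### B.4. Proof of Theorem 3

Let $E(T)=Me^{-r(\overline T-T)/2}$, so that $E'=rE/2$.

We first show $\delta\ge-E$ by induction on depth. By (A1) and (A2), the function $f=-\delta-E$ satisfies
$$(r+H)f\le-rE+(f'+rE/2)^+\le(f')^+.$$
Since $f(\overline T)\le0$, Lemma A1 gives $f\le0$. Together with (A1), this implies
$$\sum_{J'}H_{JJ'}\delta^{J'}\ge(s_2-s_1)^+-(r+H)E.$$

Now let $(\kappa,\omega)$ be admissible, and suppose that $f_\kappa\le(1+2\kappa)E$ in every successor. Then (A5), Lemma A2(b), and (A4) give
$$(r+H)f_\omega\le H(1+2\kappa)E+(\omega-\kappa)(r+H)E+(f_\omega')^+.$$
For $f=f_\omega-(1+2\omega)E$, it follows that
$$(r+H)f\le-(\omega-\kappa)HE-(\kappa+\tfrac12)rE+(f')^+\le(f')^+.$$
Also $f(\overline T)\le0$, because $f_\omega$ is a convex combination of $U_1-U_0$ and $U_2-U_0$. Lemma A1 gives $f_\omega\le(1+2\omega)E$.

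Iterating along the sequence of Appendix B.1 yields this inequality with $\omega=\kappa_{K+1}<1$ in every state of depth at most $K$. Therefore
$$U_2-U_0=f_\omega-(1-\omega)\delta\le(2+\omega)E\le3E.$$
Averaging over leavers with the weights $\gamma_i$ completes the proof. ∎
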